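# Exact Graphical Time Warping in $O(NK^{1+\varepsilon})$ Memory for Polynomially Bounded Integer Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical time warping (GTW) aligns $N$ pairs of curves of length $K$ while penalizing the area between neighboring warping paths. Wang et al. showed that one maximum flow computation finds a global optimum. Their graph has $\Theta(NK^2)$ nodes, although the answer consists of only $O(NK)$ numbers. In this paper, we show that quadratic storage is unnecessary. Assume that the costs are polynomially bounded integers, evaluated on demand from a read-only input. For every fixed $\varepsilon>0$ and every dependency graph, we compute a global optimum deterministically in $O(NK^{1+\varepsilon})$ words of memory and $N^{C}K^{2+o(1)}$ time, where $C$ depends on $\varepsilon$ and on the exponent of the cost bound. When $N=K^{o(1)}$, this matches the best known running time, $K^{2+o(1)}$, and lowers the exponent of the memory from $2$ to $1+\varepsilon$. For larger $N$, the saving costs a polynomial factor in time. The main tool is a sparse summary of the residual cuts of a block of the warping grid, whose approximation factor depends only polylogarithmically on $K$.

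## 1 Introduction

Many data sets, such as imaging movies and chromatographic profiles, contain several time series whose distortions are related. Wang, Miller, Poskanzer, Wang, Tian and Yu [1] modeled this situation by coupling several dynamic time warping (DTW) problems through a graph. Their main theorem states that a minimum cut in a certain network, the GTW graph, gives a globally optimal joint alignment.

However, the GTW graph is large. If the dependency graph has edge set $E_s$, the GTW graph has $\Theta((N+|E_s|)K^2)$ arcs. With almost-linear max flow algorithms [2, 3], the theorem of [1] gives time and memory $((N+|E_s|)K^2)^{1+o(1)}$. The exponent of $K$ in the time is optimal under the strong exponential time hypothesis (SETH), already for $N=1$ [4, 5].

Memory is a different matter. For one pair of curves, Hirschberg's method [6] recovers an optimal path in $O(K)$ memory and $O(K^2)$ time; see also [7]. It relies on a dynamic program whose frontier is a short table. For $N$ coupled paths, the frontier has on the order of $K^N$ states, so the method gives no subquadratic bound even for $N=2$.

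In this paper, we obtain a Hirschberg-type theorem for GTW. For polynomially bounded integer costs and every fixed $\varepsilon>0$, an exact solution can be computed in

$$O(NK^{1+\varepsilon})\ \text{memory}\qquad\text{and}\qquad N^{C}K^{2+o(1)}\ \text{time},$$

where $C$ depends on $\varepsilon$ and the exponent of the cost bound. The dependency graph is arbitrary. Storing a solution already takes $\Omega(NK)$ bits, so the memory bound is tight up to the factor $K^\varepsilon$ and the word length.

We divide the warping grid into blocks and store only the net flow at their boundaries. Such a boundary has many nodes, but they form only $O(N)$ chains ordered by infinite-capacity arcs. We use this order to replace each block by a sparse network that approximates its residual cuts. Repeated max flow computations on these networks reduce the error geometrically, and integrality then gives an exact answer.

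Several earlier methods reduce the storage of graph cuts. BILCO [8] combines dynamic programming with push-relabel and makes GTW considerably cheaper in practice. Ajanthan et al. [9] avoid storing the cross arcs of multi-label cut graphs, but keep data for every node. Region-based solvers [10, 11] process one region at a time and keep the others in external storage; the sweep bound in [11] is quadratic in the number of boundary nodes. We know of no earlier exact polynomial-time GTW algorithm for general $N$ whose total storage is subquadratic in $K$.

The closest work in technique is that of Axiotis et al. [12]. They minimize a sum of submodular functions by repeatedly approximating the residual summands with cut functions, using a construction of Devanur et al. [13]. We borrow this scheme. Its approximation factor and its number of arcs are quadratic in the number of variables of a summand, which is too large for a block boundary. Our compression lemma makes the factor depend on the number of *chains*, up to logarithms, and makes the size nearly linear in their length. We also use contraction for parametric cuts [14], and recursive recomputation over separators, which is familiar from small-space planar reachability [15].

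## 2 Problem Formulation

We are given $N$ pairs of curves $(x_n,y_n)$ of length $K\ge2$, and a simple dependency graph on $\{1,\dots,N\}$ with edge set $E_s$.

**Definition 1 – warping path.** The warping grid has vertices $\{1,\dots,K\}^2$ and directed edges with steps $(1,0)$, $(0,1)$ and $(1,1)$. A warping path is a directed path from $(1,1)$ to $(K,K)$. The area enclosed between two paths $P,P'$ is denoted by $dist(P,P')$.

**Definition 2 – joint alignment.** Given edge costs $w_n(e)\ge0$ and coupling weights $\kappa_{mn}\ge0$, we seek paths $P=(P_1,\dots,P_N)$ minimizing

$$f(P)=\sum_{n=1}^N\sum_{e\in P_n}w_n(e)+\sum_{\{m,n\}\in E_s}\kappa_{mn}\,dist(P_m,P_n).\tag{1}$$

Up to an additive constant, the objective of [1] is the case in which all $\kappa_{mn}$ are equal and $w_n(e)=g(x_n[k_1]-y_n[k_2])$ for an edge leaving $(k_1,k_2)$.

**Definition 3 – computational model.** All $w_n(e)$ and $\kappa_{mn}$ are integers at most $(NK)^\gamma$, for a fixed $\gamma$. Each can be evaluated in constant time from a read-only input, which also lists $E_s$. We use a RAM with $O(\log(NK))$-bit words. Memory counts all writable storage, including the output. Constants may depend on $\gamma$.

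We use the following result of van den Brand et al. [3, Theorem 1.1]. A maximum flow in a network with $m$ arcs and integer capacities at most $U$ can be computed deterministically in $m^{1+o(1)}\log U$ time, and hence within the same memory bound. We always take the flow to be integral.

## 3 Methods

We first decompose the GTW graph into blocks. We then show how to summarize a block, and use the summaries to find a minimum cut. For a network $H$, $cut_H(S)$ is the total capacity of the arcs leaving $S$. For a vector $z$, we write $z(S)=\sum_{v\in S}z(v)$.

### 3.1 Graph construction

The warping grid has $(K-1)^2$ square *cells*, each divided into two triangles. Its exterior is divided into a lower-right face $s$ and an upper-left face $t$.

**Definition 4 – GTW graph [1].** The nodes are $s$, $t$, and one copy of every triangle for each $n$. For each $n$ and each grid edge $e$, an arc of capacity $2w_n(e)$ goes from the face on the right of $e$ to the face on its left, and an arc of infinite capacity goes back. For $\{m,n\}\in E_s$, the $m$th and $n$th copies of each triangle are joined in both directions with capacity $\kappa_{mn}$.

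**Definition 5 – blocks.** Fix an integer $d\ge1$ and put $\varepsilon_d=1/(2^d-1)$. Let $\bar K$ be the least power of two with $\bar K\ge K$, and set

$$\sigma=\lceil\varepsilon_d\log_2\bar K\rceil,\qquad b_i=\max\{1,\ \bar K\,2^{-\sigma(2^{d-i}-1)}\},\qquad M=2^\sigma\bar K .$$

Direct substitution gives

$$b_0=1,\qquad b_d=\bar K,\qquad b_i^2/b_{i-1}\le M=O(K^{1+\varepsilon_d}).\tag{2}$$

A *block of height $i$* is a nonempty intersection of the set of cells with an aligned $b_i\times b_i$ square. Its *children* are the blocks of height $i-1$ inside it. Blocks of height $0$ are *leaves*, and the block of height $d$ is the *root*.

**Definition 6 – terminals and block networks.** Let $X$ consist of the cells $[k_1,k_2]\times[j_1,j_2]$. Its *frame* consists of the existing cells of $[k_1,k_2+1]\times[j_1,j_2+1]$ that lie in column $k_1$ or $k_2+1$, or in row $j_1$ or $j_2+1$. Its terminal set $\partial X$ consists of $s$, $t$ and all copies of the triangles in the frame. For the root, we instead put $\partial X=\{s,t\}$.

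Assign each finite arc to the cell containing its triangle endpoints. If these lie in two cells, choose the left or lower one. The network $\Gamma_X$ of a leaf has node set $\partial X$. It contains the finite arcs assigned to that cell and all infinite arcs with both ends in $\partial X$. For any other block, $\Gamma_X$ is the union of the networks of its leaves. For $A\subseteq\partial X$, define

$$F_X(A)=\min\{cut_{\Gamma_X}(S):S\cap\partial X=A\}.$$

In this definition $s$ and $t$ are treated like any other terminals.

### 3.2 Equivalent problem

The first lemma is the equivalence of [1], in our normalization. Proofs of Lemmas 1, 2, 3 and 6 are in the Supplementary Material.

**Lemma 1** The sets $S$ of finite cut value in the GTW graph with $s\in S$ and $t\notin S$ correspond bijectively to tuples of warping paths. The set corresponding to $P$ contains the faces below each $P_n$, and its cut value is $2f(P)$.

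The network of the root is the GTW graph, with some infinite arcs repeated. Our task is therefore to find a set attaining $F_{\rm root}(\{s\})$.

For a block $X$ with children $Y$, define its *interface* and *interface cost* by

$$I_X=\bigcup_Y\partial Y,\qquad \Phi_X(S)=\sum_YF_Y(S\cap\partial Y)\quad(S\subseteq I_X).$$

Throughout, put $c=4N+2$.

**Lemma 2** (a) If $X$ has height $i\ge1$, then $\partial X\subseteq I_X$, $\sum_Y|\partial Y|=O(Nb_i^2/b_{i-1})$, and

$$F_X(A)=\min\{\Phi_X(S):S\subseteq I_X,\ S\cap\partial X=A\}.\tag{3}$$

Given a minimizer $S$, sets attaining the values $F_Y(S\cap\partial Y)$ combine into a set attaining $F_X(A)$.

(b) Every $\partial X$ can be partitioned into at most $c$ sequences, called *chains*, such that $F_X(A)=\infty$ unless $A$ meets every chain in a prefix.

Thus it suffices to solve (3) from the root downward. Each instance has only $O(NM)$ variables. The difficulty is to solve it with few recomputations of the children.

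### 3.3 Proof of the time and memory bounds

Let $\ell$ be an integer such that all finite capacities, flow amounts and their totals arising below are less than $2^\ell$. The proof of Theorem 1 shows that $\ell=O(\log(NK))$ suffices for fixed $d$. Put $D=2c^2\ell$.

**Definition 7 – load and sketch.** A *load* on $X$ is an integer vector $z$ on $\partial X$ with sum zero. It is *feasible* if $z(A)\le F_X(A)$ for all $A\subseteq\partial X$. For a feasible load, an *$(\alpha,\delta)$-sketch* is a network $\hat H$ on $\partial X$, with nonnegative integer or infinite capacities, such that

$$cut_{\hat H}(A)\le F_X(A)-z(A)\le\alpha\,cut_{\hat H}(A)+\delta\qquad\text{for all }A\subseteq\partial X.\tag{4}$$

The left inequality ensures that any flow in the sketch can also be carried by the block. The right inequality ensures that the sketch does not lose too much capacity. Sketches are built with the following lemma.

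**Lemma 3 (compression)** Let $H$ have at most $m$ nodes and arcs, with nonnegative integer or infinite capacities whose finite total is $W<2^\ell$. Let a node set $T$ be partitioned into at most $c$ sequences, and put

$$F_H(A)=\min\{cut_H(S):S\cap T=A\}.$$

Suppose that $F_H(A)=\infty$ unless $A$ meets every sequence in a prefix. For any integer $\theta\ge1$, we can construct a network $\hat H$ on $T$ with $O(c\ell|T|)$ arcs such that, for all $A\subseteq T$,

$$cut_{\hat H}(A)\le\max\{0,F_H(A)-\theta\},\qquad F_H(A)\le4D\,cut_{\hat H}(A)+2c^2D\theta.\tag{5}$$

Its finite capacities are integers at most $W$. The construction takes $c^2m^{1+o(1)}\ell^{O(1)}$ time and $m^{1+o(1)}\ell^{O(1)}+O(c\ell|T|)$ memory.

Now let $X$ be a nonleaf block, and suppose that we can compute an $(\alpha,\delta)$-sketch for every feasible load on each child, where $\alpha\ge1$. Put $\eta=K^2\delta$. Given any load $z$ on $X$, feasible or not, the following procedure distributes it among the children. Vectors are extended by zero to $I_X$.

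**Procedure Route$(X,z)$.** Start with $z_Y=0$ for every child $Y$, and repeat the following round.

1. Compute a sketch $\hat H_Y$ of each $(Y,z_Y)$, one at a time. Let $H$ be their union.
2. Put $r=z-\sum_Yz_Y$ and $\rho=\sum_v\max\{r(v),0\}$. Add a new source with an arc of capacity $r(v)$ to each $v$ with $r(v)>0$. Add a new sink with an arc of capacity $-r(v)$ from each $v$ with $r(v)<0$.
3. Compute a maximum flow between the new source and sink. Let $\mu$ be its value, and let $S^\circ\subseteq I_X$ be the source side of a minimum cut.
4. If $\mu\le\eta$, stop and return $H$ and $S^\circ$. Otherwise add to each $z_Y$ the vector of net outflows on the arcs of $\hat H_Y$.

In step 3 we truncate all capacities at $\rho+1$. This changes neither $\mu$ nor the minimum cuts.

**Lemma 4** Let $\rho^*=\max_{S\subseteq I_X}\{z(S)-\Phi_X(S)\}$. Route keeps every $z_Y$ feasible and stops after $O(\alpha\ell)$ rounds. When it stops,

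$$\rho\le\rho^*+(\alpha+1)\eta,\qquad \Phi_X(S^\circ)-z(S^\circ)\le-\rho^*+(\alpha+1)\eta,\tag{6}$$

and, for all $S\subseteq I_X$,

$$cut_H(S)-\rho\le\Phi_X(S)-z(S)\le\alpha\,cut_H(S)+\eta+\rho.\tag{7}$$

*Proof.* The zero load is feasible. In step 4, the net flow out of $A\subseteq\partial Y$ on the arcs of $\hat H_Y$ is at most $cut_{\hat H_Y}(A)\le F_Y(A)-z_Y(A)$. Hence feasibility is preserved.

There are at most $K^2$ children. Summing (4) over them gives

$$cut_H(S)\le\Phi_X(S)-z(S)+r(S)\le\alpha\,cut_H(S)+\eta.\tag{8}$$

Since $r$ sums to zero, $|r(S)|\le\rho$. This proves (7).

In the network of step 2, the cut with source side $S$ has value $\Psi(S)=cut_H(S)+\rho-r(S)$. Adding the nonnegative number $\rho-r(S)$ to (8) gives

$$\Psi(S)\le\Phi_X(S)-z(S)+\rho\le\alpha\Psi(S)+\eta.\tag{9}$$

Minimizing over $S$, we obtain

$$\mu\le\rho-\rho^*\le\alpha\mu+\eta.\tag{10}$$

An update moves each coordinate of $r$ toward zero without changing its sign, and decreases $\rho$ by exactly $\mu$. If the procedure does not stop, then $\mu>\eta$, so (10) gives $\mu>(\rho-\rho^*)/(\alpha+1)$. The nonnegative integer $\rho-\rho^*$ therefore shrinks by a factor of at most $1-1/(\alpha+1)$. It is initially below $2^\ell$, because $\rho^*\ge0$. This bounds the number of rounds.

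At termination, (10) gives the first part of (6). The second part follows from (9), since $\Psi(S^\circ)=\mu\le\eta$ and $\rho\ge\rho^*$. □

**Lemma 5** Put $\alpha_0=1$ and $\delta_0=0$, and define

$$\theta_i=(\alpha_{i-1}+1)K^2\delta_{i-1}+1,\qquad \alpha_i=4D\alpha_{i-1},\qquad \delta_i=(2c^2D\alpha_{i-1}+2)\theta_i .$$

For every feasible load on a block $X$ of height $i<d$, we can compute an $(\alpha_i,\delta_i)$-sketch with $O(c\ell|\partial X|)$ arcs. For a leaf this takes one max flow computation. Otherwise it takes one call to Route and one application of Lemma 3.

*Proof.* Every node of a leaf network is a terminal. By feasibility and the max-flow min-cut theorem, there is an integer flow with net outflow $z$. Its residual network has cut function $F_X-z$ and $O(N^2)$ arcs, so it is a $(1,0)$-sketch.

For $i\ge1$, run Route$(X,z)$ with $\alpha=\alpha_{i-1}$ and $\delta=\delta_{i-1}$. Feasibility and (3) give $\rho^*=0$, so $\rho\le\theta_i$ by (6). Also $\eta\le\theta_i$. Take $T=\partial X$ and minimize (7) over the sets $S$ with $S\cap T=A$. This yields

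$$F_H(A)-\theta_i\le F_X(A)-z(A)\le\alpha_{i-1}F_H(A)+2\theta_i .$$

In particular, $F_H$ and $F_X$ are infinite on the same sets. By Lemma 2(b), we may apply Lemma 3 with $\theta=\theta_i$. The first inequality of (5), together with $F_X-z\ge0$, gives the left side of (4). The second gives the right side. □

For large $N$ we use a slower method that does not store sketches. It is the standard subgradient method for the Lovász extension [16, 17].

**Lemma 6** A submodular function on $q$ elements with values in $\{0,\dots,V\}$ can be minimized with $(qV)^{O(1)}$ evaluations and operations, storing $O(q)$ numbers of $O(\log(qV))$ bits in addition to the memory of one evaluation.

**Theorem 1** In the model of Definition 3, for any dependency graph, a global minimizer of (1) can be computed deterministically within either of the following bounds, where $\varepsilon_d=1/(2^d-1)$.

(a) For each fixed $d\ge1$: time $N^{d(d-1)+4}K^2(NK)^{o(1)}$ and memory $N^2K^{1+\varepsilon_d}(NK)^{o(1)}$.

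(b) For any $d\ge1$, not necessarily fixed: time $(NK)^{O(d)}$ and memory $O(dNK^{1+\varepsilon_d})$.

*Proof of (a).* Multiply all capacities of the GTW graph by

$$Q=(\alpha_{d-1}+1)K^2\delta_{d-1}+1 .$$

Let $\Lambda$ be the least multiple of $Q$ exceeding the total finite capacity.

*Exactness.* Suppose that we are given a nonleaf block $X$ and a set $A\subseteq\partial X$ with $s\in A$, $t\notin A$ and $F_X(A)<\infty$. Define the load

$$z(v)=\begin{cases}\Lambda\,|\partial X\setminus A|,&v\in A,\\-\Lambda\,|A|,&v\in\partial X\setminus A.\end{cases}$$

For every $A'\ne A$ we have $z(A')\le z(A)-\Lambda$, whereas $0\le F_X(A')$ and $F_X(A)<\Lambda$. Hence the minimizers of $\Phi_X-z$ are exactly the minimizers in (3).

Run Route$(X,z)$. By (6), the value of $S^\circ$ exceeds the minimum of $\Phi_X-z$ by less than $Q$. All finite values of this function are multiples of $Q$. Thus $S^\circ$ is an exact minimizer.

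Apply this step to the root with $A=\{s\}$, and then to each child $Y$ with $S^\circ\cap\partial Y$, in depth-first order. By Lemma 2(a), the labels obtained form a minimum cut. At each leaf, add the number of source-side triangles of that cell to a counter for its curve and column. These $N(K-1)$ counters determine the paths, which are optimal by Lemma 1.

*Size of the numbers.* The quantities $\alpha_i$, $\delta_i$, $Q$ and $\Lambda$ are bounded by polynomials in $NK\ell$. In Route, each arc carries at most $\rho+1$ per round. Thus the loads passed to children exceed the parent's load, in $\ell_1$ norm, by at most a polynomial factor. The capacities of a leaf sketch are polynomially bounded in its load and the input. By Lemma 3, the total finite capacity of the sketches grows by at most a polynomial factor per height.

All relevant numbers are therefore at most $(NK\ell)^{C_0}$, where $C_0$ depends only on $d$ and $\gamma$. Choosing $\ell=\lceil C_1\log_2(NK)\rceil$ with $C_1$ sufficiently large makes this less than $2^\ell$, as required.

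*Memory.* At any moment, at most one block of each height is active. It stores its children's loads and sketches. By Lemma 2(a), Lemma 5 and (2), these occupy $O(N^2\ell M)$ words. The max flow computations and Lemma 3 increase this by a factor $(NK)^{o(1)}$.

*Time.* Write $\lesssim$ for inequality up to a factor $(NK)^{o(1)}$. Let $T_i$ bound the time for Route followed by compression at height $i$, and let $T_0\lesssim N^2$ bound the time for a leaf sketch. At height $i$ there are $\lesssim N^{2(i-1)}$ rounds, and $H$ has $\lesssim N^2b_i^2$ arcs. Therefore

$$T_i\lesssim N^{2(i-1)}\left[(b_i/b_{i-1})^2T_{i-1}+N^2b_i^2\right]+N^4b_i^2 .$$

Induction gives $T_i\lesssim N^{i(i-1)+4}b_i^2$ for $i\ge1$. The depth-first traversal starts one call to Route for each of the at most $(\bar K/b_i)^2$ blocks of height $i$. Summing over $i$ proves (a).

*Proof of (b).* Use the unscaled graph, and replace every infinite capacity by one more than the total finite capacity. This preserves the minimum cuts. Equation (3) still holds, and all $F_X$ and $\Phi_X$ now have integer values in $[0,V]$, with $V=(NK)^{O(1)}$ independent of $d$. These functions are submodular, because cut functions are submodular and sums and partial minimization preserve this property.

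Evaluate $F_X(A)$ by applying Lemma 6 to (3), evaluating the children's functions recursively. At a leaf, sum the relevant capacities directly from the input. Each active call stores $O(NM)$ words and makes $(NK)^{O(1)}$ recursive calls. Hence an evaluation takes $(NK)^{O(d)}$ time and $O(dNM)$ memory. The same depth-first traversal as in (a) recovers the paths within these bounds. □

**Corollary 1** In the model of Definition 3, for every fixed $\varepsilon>0$ there is a constant $C=C(\varepsilon,\gamma)$ such that (1) can be minimized exactly in $O(NK^{1+\varepsilon})$ memory and $N^CK^{2+o(1)}$ time. If $N=K^{o(1)}$, the time is $K^{2+o(1)}$.

*Proof.* Choose a fixed $d$ with $\varepsilon_d\le\varepsilon/3$. If $N\le K^{\varepsilon/3}$, use Theorem 1(a). Its memory is at most $NK^{1+2\varepsilon/3+o(1)}$, and its time has the stated form. Otherwise use Theorem 1(b). Since now $K<N^{3/\varepsilon}$, its running time is a fixed power of $N$. □

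**Corollary 2** In the same model, for $K\ge4$, an exact minimizer can be computed in $O(NK\log\log K)$ memory and $(NK)^{O(\log\log K)}$ time.

*Proof.* In Theorem 1(b), take $d=\lceil\log_2(1+\log_2K)\rceil$. Then $K^{\varepsilon_d}\le2$. □

### 3.4 Outline of the algorithm

The algorithm visits the blocks from the root downward. At each block, the terminal labels are already known and the interface labels must be found. When $N$ is small relative to $K$, Route finds them by passing flow through sketches of the children. Each sketch is obtained by routing within that child and compressing the result. Only the sketch is kept, and the child's internal flow is recomputed in the next round. When $N$ is large, the subgradient method replaces Route. Once the interface labels are fixed, the children are independent and are processed in turn.

## 4 Comparison of bounds

Our results are theoretical, and we report no experiments. The table gives the bounds for polynomially bounded integer costs, omitting factors $(NK)^{o(1)}$.

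| Method | Time | Memory |
|---|---|---|
| GTW [1] with max flow [3] | $(N+\lvert E_s\rvert)K^2$ | $(N+\lvert E_s\rvert)K^2$ |
| Theorem 1(a), $d=2$ | $N^6K^2$ | $N^2K^{4/3}$ |
| Theorem 1(a), $d=3$ | $N^{10}K^2$ | $N^2K^{8/7}$ |
| Corollary 1, fixed $\varepsilon$ | $N^CK^2$ | $NK^{1+\varepsilon}$ |

For $N=K^{o(1)}$, all rows have time $K^{2+o(1)}$, which is optimal under SETH [4, 5].

## 5 Discussion

The exponent of $N$ in our running time is large and grows as $\varepsilon$ decreases. For many short curves, the result is therefore a trade of time for memory, and we do not expect it to compete with BILCO in practice. We leave open whether subquadratic memory in $K$ is compatible with time $((N+|E_s|)K^2)^{1+o(1)}$ for all $N$.

We retain the step pattern and the area penalty of [1], and we assume polynomially bounded integer costs. The near-optimality of the memory bound refers to algorithms that store their output. We prove no lower bound for algorithms that write it to a stream.

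## 6 Conclusion

For polynomially bounded integer costs, the global optimality of GTW can be achieved without storing the GTW graph. Memory $O(NK^{1+\varepsilon})$ suffices, with time almost quadratic in the curve length and polynomial in the number of curves. The infinite reverse arcs, introduced in [1] to enforce valid paths, also supply the order that makes block boundaries compressible.

# Supplementary Material

## Proof of Lemma 1

Let $S$ have finite cut value, with $s\in S$ and $t\notin S$, and fix $n$. For a grid edge $e$, let $\phi(e)$ be the indicator that its right face is in $S$ minus the indicator that its left face is in $S$. The infinite arcs force $\phi(e)\in\{0,1\}$.

These differences telescope around each grid vertex, so $\phi$ is a unit flow from $(1,1)$ to $(K,K)$. The grid is acyclic, so $\phi$ is the indicator of one warping path. Labels change exactly across that path, and hence $S$ contains exactly the faces below it. Conversely, no infinite arc leaves the set of faces below a tuple of paths.

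The dual arcs in the cut contribute $2\sum_n\sum_{e\in P_n}w_n(e)$. Each triangle between $P_m$ and $P_n$ has area $1/2$ and contributes $\kappa_{mn}$. The total is $2f(P)$. □

## Proof of Lemma 2

(a) The nodes of $\Gamma_Y$ are $s$, $t$, and the triangle copies in the rectangle $Y$ enlarged by one column and one row. A nonterminal node lies in a cell of $Y$ outside its first column and first row. The enlargement of any other child adds only cells in first columns or first rows of blocks of the same height. Hence a nonterminal node of $Y$ belongs to no other child's network.

Every frame cell of $X$ is a frame cell of some child, so $\partial X\subseteq I_X$. Once the labels on $I_X$ are fixed, the children can therefore be optimized independently. This proves (3) and the assertion about minimizers. There are at most $(b_i/b_{i-1})^2$ children, each with $O(Nb_{i-1})$ terminals, which gives the size bound.

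(b) For the root, use the two singletons $s$ and $t$. Otherwise split the frame into at most four disjoint runs of consecutive cells, each within one row or column. For each $n$, list the triangles of a column run from bottom to top, and those of a row run from right to left.

In either list, consecutive triangles share a grid edge, and the infinite arc goes from the later triangle to the earlier one. This arc is in $\Gamma_X$, because any two adjacent cells of the enlarged rectangle lie in the frame of one leaf of $X$. So every set of finite cut value meets the list in a prefix. Together with $s$ and $t$, we obtain at most $4N+2$ chains. □

## Proof of Lemma 3

**Reduction to two chains.** Let $u=(u_1,\dots,u_{|u|})$ and $v=(v_1,\dots,v_{|v|})$ be two of the sequences, possibly equal. For $0\le p\le|u|$ and $0\le q\le|v|$, put

$$\lambda_{uv}(p,q)=\min\{cut_H(S):u_1,\dots,u_p\in S,\ \ v_{q+1},\dots,v_{|v|}\notin S\},$$

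where an empty minimum is $\infty$. We drop the subscripts when the pair is fixed.

The function $\lambda$ is nondecreasing in $p$ and nonincreasing in $q$. Taking $S$ empty or full shows that $\lambda(0,q)=\lambda(p,|v|)=0$. Its finite values are at most $W$. For $p\le p'$ and $q\le q'$,

$$\lambda(p,q')+\lambda(p',q)\ge\lambda(p,q)+\lambda(p',q').\tag{11}$$

Indeed, if the left side is finite, take minimizers for its two terms. Their intersection is admissible for $(p,q)$ and their union for $(p',q')$. Submodularity of the cut function gives (11).

Suppose that $A$ meets each sequence $u$ in a prefix of length $a_u$. Then

$$\max_{u,v}\lambda_{uv}(a_u,a_v)\le F_H(A)\le\sum_{u,v}\lambda_{uv}(a_u,a_v).\tag{12}$$

The left inequality holds because each $\lambda_{uv}$ imposes fewer constraints. For the right inequality, assume that the sum is finite and let $S_{uv}$ attain its terms. The set $\bigcup_u\bigcap_vS_{uv}$ meets $T$ exactly in $A$, and every arc leaving it leaves some $S_{uv}$. This is the argument of [13], applied to prefixes.

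**Arcs for one scale.** For an integer $\tau\ge1$, let

$$J_\tau(p)=\min\{q:\lambda(p,q)<\tau\}.$$

This function is nondecreasing. Start with $p_0=q_0=0$. Let $p_{k+1}$ be the least $p$ with $\lambda(p,q_k)\ge2\tau$, that is, with $J_{2\tau}(p)>q_k$. Put $q_{k+1}=J_\tau(p_{k+1})$. Stop when no such $p$ exists.

Since $\lambda(p_k,q_k)<\tau$, both sequences are strictly increasing. For each $k\ge1$, create the arc $u_{p_k}\to v_{q_k}$. There are at most $|u|$ such arcs. For prefix lengths $(p,q)$, arc $k$ leaves the set exactly when $p_k\le p$ and $q<q_k$. Let $\nu(p,q)$ count these arcs. We claim that

$$\tau\,\nu(p,q)\le\lambda(p,q),\qquad\text{and}\qquad \lambda(p,q)\ge2\tau\ \Longrightarrow\ \nu(p,q)\ge1.\tag{13}$$

For the first claim, the leaving arcs, if any, have consecutive indices $k,\dots,k'$. Since $q<q_k=J_\tau(p_k)$, we have $\lambda(p_k,q)\ge\tau$. For $k\le j<k'$, inequality (11) gives

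$$\lambda(p_{j+1},q)\ge\lambda(p_j,q)+\lambda(p_{j+1},q_j)-\lambda(p_j,q_j)\ge\lambda(p_j,q)+\tau .$$

The subtracted term is finite. Thus $\lambda(p,q)\ge\lambda(p_{k'},q)\ge(k'-k+1)\tau$.

For the second claim, let $k\ge0$ be the largest index with $p_k\le p$. If $q\ge q_k$, then $\lambda(p,q_k)\ge2\tau$. So $p_{k+1}$ exists and is at most $p$, a contradiction. Hence $q<q_k$. This forces $k\ge1$, and arc $k$ leaves the set.

**The network $\hat H$.** We include three kinds of arcs.

1. For each sequence $u$, include the infinite arcs $u_{p+1}\to u_p$.
2. For each ordered pair $(u,v)$ and each $p$ with $J_{W+1}(p)\ge1$, include an infinite arc $u_p\to v_{J_{W+1}(p)}$.
3. For each ordered pair and each $\tau=D\theta2^j$ with $j\ge0$ and $2\tau\le W$, include the arcs constructed above, with capacity $\tau/D$.

There are at most $\ell$ scales, so the number of arcs is $O(c\ell|T|)$.

If $A$ is not a union of prefixes, then $cut_{\hat H}(A)=F_H(A)=\infty$. Otherwise, an arc of the second kind leaves $A$ exactly when some $\lambda_{uv}(a_u,a_v)$ is infinite. By (12), this happens exactly when $F_H(A)=\infty$. Thus (5) holds whenever $F_H(A)$ is infinite.

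Now suppose that $F_H(A)$ is finite. By (12) and (13), each pair and scale contributes at most $F_H(A)/D$ to the cut. Hence

$$cut_{\hat H}(A)\le c^2\ell\,F_H(A)/D=F_H(A)/2 .$$

If any arc leaves $A$, then $F_H(A)\ge D\theta\ge2\theta$, so $F_H(A)/2\le F_H(A)-\theta$. This proves the first inequality of (5).

For the second, consider one pair and write $\lambda=\lambda_{uv}(a_u,a_v)$. If $\lambda\ge2D\theta$, one of the scales satisfies $2\tau\le\lambda<4\tau$. By (13), this pair contributes at least $\tau/D>\lambda/(4D)$ to the cut. In every case, $\lambda$ is at most $4D$ times the pair's contribution plus $2D\theta$. Summing over pairs and applying (12) proves the second inequality.

**Computing the thresholds.** It remains to compute $J_\tau$ for $O(c^2\ell)$ choices of a pair and a threshold $\tau\le W+1$. Let $H'$ be $H$ with its infinite capacities replaced by $W+1$, and put

$$\psi_{p,q}(S)=cut_{H'}(S)+(W+1)\bigl(|\{i\le p:u_i\notin S\}|+|\{j>q:v_j\in S\}|\bigr).$$

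Then $\lambda(p,q)<\tau$ exactly when $\min_S\psi_{p,q}(S)<\tau$. One max flow computation gives this minimum and the smallest minimizer $S_{p,q}$.

For $p\le p'$ and $q\le q'$, a term-by-term comparison gives

$$\psi_{p,q}(S\cap S')+\psi_{p',q'}(S\cup S')\le\psi_{p,q}(S)+\psi_{p',q'}(S').$$

Taking $S=S_{p,q}$ and $S'=S_{p',q'}$ shows that $S_{p,q}\subseteq S_{p',q'}$.

We now divide and conquer. A subproblem consists of a range of $p$ and a range of $q$ containing the corresponding values $J_\tau(p)$. Take the middle value $p^*$, find $q^*=J_\tau(p^*)$ by binary search, and compute $S_{p^*,q^*}$. Then form two subproblems.

- For $p<p^*$, restrict to $q\le q^*$ and fix all nodes outside $S_{p^*,q^*}$ to the sink side.
- For $p>p^*$, restrict to $q\ge q^*$ and fix all nodes of $S_{p^*,q^*}$ to the source side.

The inclusion above shows that these restrictions preserve the smallest minimizers.

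A subproblem stores the arcs between its unfixed nodes. All other terms at the lower corner of its ranges are merged into one coefficient per unfixed node and one constant. It also stores the status of the nodes $u_i,v_j$ indexed by its ranges. From these data, any required restriction of $\psi_{p,q}$ can be formed in time linear in the size of the subproblem.

At each recursion depth, the sets of unfixed nodes are disjoint, and the ranges overlap only at endpoints. The subproblems at that depth therefore have total size $O(m)$. There are $O(\log m)$ depths, and each subproblem uses $O(\log m)$ max flow computations. Thus one function $J_\tau$ costs $m^{1+o(1)}\ell^{O(1)}$ time and memory. Processing the pairs and scales one at a time gives the stated bounds. □

## Proof of Lemma 6

Assume $q,V\ge1$, and call the function $\Phi$. For $\xi\in[0,1]^q$, sort the coordinates in decreasing order, and let $\emptyset=S_0\subset\dots\subset S_q$ be the resulting prefixes. We use these standard facts about the Lovász extension $\hat\Phi$ [16, 17]:

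- It is convex, and its minimum over the cube equals $\min\Phi$.
- The value $\hat\Phi(\xi)$ is a convex combination of the values $\Phi(S_i)$.
- The differences $\Phi(S_i)-\Phi(S_{i-1})$, placed in the corresponding coordinates, form a subgradient at $\xi$.

This subgradient is integral and has squared norm at most $qV^2$.

Start at $0$ and take $R=4q^2V^2$ subgradient steps of size $h=1/(2qV^2)$, clipping to the cube after each step. Telescoping the squared distance to a minimizer shows that some iterate satisfies

$$\hat\Phi(\xi)-\min\Phi\le\frac{q}{2hR}+\frac{hqV^2}{2}=\frac12 .$$

By integrality, one of its prefixes minimizes $\Phi$. It suffices to store the current iterate, its order, its subgradient and the best prefix seen. All coordinates are multiples of $h$, so the computation is exact with $O(\log(qV))$-bit numbers. □
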